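\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{cite}
\usepackage[margin=2.3cm]{geometry}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\titleformat{\section}{\centering\normalfont\scshape}{\thesection.}{5pt}{}
\titleformat{\subsection}{\normalfont\itshape}{\thesubsection.}{5pt}{}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
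\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sign}{sign}

\title{\bf Convex or NP-hard: A dichotomy for MPC of a class of underactuated input-affine systems with stage-dependent constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent\textbf{\textit{Abstract}.} {\bf We ask for which fixed plants a nonlinear MPC problem with a quadratic penalty on the true input can be solved globally in time polynomial in its size and in the number of accuracy digits. We consider analytic, efficiently computable, input-affine discrete-time plants with fewer inputs than states, a full-rank input matrix, and a rational controllable linearization with invertible state matrix. The problems start in the operating range of the plant and end at the origin. Their data include state references and stage-dependent polytopic state constraints. For every such plant, either exact linearization yields a single convex program or the problem is (weakly) NP-hard. If stage-dependent input bounds also belong to the data and P\,$\neq$\,NP, the plants that are tractable near the origin are precisely those with linear drift, fixed input directions, and positive concave gains. Adjustable input weights require concave squared gains, and input references leave only linear plants.}

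\section{Introduction}

Model predictive control (MPC) relies on solving an optimal control problem (OCP) at every sampling instant. For linear plants with quadratic costs and polytopic constraints, this takes polynomial time. Nonlinear MPC (NMPC) comes with no such guarantee, but there are exceptions. Convex control systems are studied in \cite{Azhmyakov2008}, and structural guarantees for stationary points are given in \cite{Baayen2020,Westenbroek2021}. Building on \cite{Darup2021}, Kl\"adtke and Schulze Darup \cite{Klaedtke2022} treat plants of the form $Ax+g(x)bu$ for which $|g|$ is piecewise concave. They show that exact linearization splits the OCP into finitely many convex programs, and they extend this to multiple inputs in \cite{Klaedtke2023}. Two limitations are pointed out in \cite{Klaedtke2022}. The class of plants is narrow, and the cost penalizes an artificial input in place of the true one. It has remained open whether these limitations belong to the method or to the problem.

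In this paper, we answer this question for analytic, efficiently computable, input-affine plants that are underactuated and nondegenerate in the sense of Assumption~\ref{ass:plant}. We fix the plant and the weights. The references and the stage-dependent polytopic state constraints form the problem data. We impose a zero terminal constraint and take initial states from the operating range defined in Section~\ref{sec:spec}. We then prove that the OCP is either convex after exact linearization or weakly NP-hard. In this setting, and unless P\,$=$\,NP, no lifting, relaxation, or decomposition can therefore provide a polynomial-time algorithm for any further plant. The dichotomy persists when input bounds, input weights, and input references are added to the data. With input bounds, the structure assumed in \cite{Klaedtke2022} turns out to be necessary and sufficient near the origin. With arbitrary diagonal input weights, the square of $g$ has to be concave.

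Complexity results in control typically concern families of problems in which the plant is part of the input or is constructed for the proof (see \cite{Blondel2000} and, for a recent example in MPC, \cite{Loefberg2026}). They do not classify a given plant. The closest analogue of our result that we know is due to Bodirsky, Jonsson, and von Oertzen \cite{Bodirsky2012}. Roughly speaking, they show that linear programming becomes NP-hard when any essentially non-convex semi-algebraic relation is added. There, constraints may link arbitrary variables. Here, all information has to pass through a prescribed nonlinear plant, possibly with only two states, and a positive definite cost is charged at every step. We deal with this by overlapping shifted copies of one direction of negative curvature and factorizing the resulting tridiagonal form. The final step, which enforces binary choices with a concave quadratic cost, goes back to Sahni \cite{Sahni1974}.

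Section~\ref{sec:basics} introduces the OCP and the notion of tractability. Section~\ref{sec:spec} specifies the plants and the convexity conditions. The dichotomy is stated and proved in Section~\ref{sec:main}. Three examples follow in Section~\ref{sec:examples}, and open questions are collected in Section~\ref{sec:summary}.

\section{Basics on NMPC and computational complexity}\label{sec:basics}

We consider plants $x_{k+1}=f(x_k,u_k)$ with $x_k\in\R^n$ and $u_k\in\R^m$. We write $\|x\|_Q^2:=x^\top Qx$, and $D^2h[y]$ denotes the second derivative of a function $h$ in the direction $y$.

\subsection{Nonlinear model predictive control}

We fix the plant, a compact rational polytope $\Xc$ with $0\in\interior\Xc$, and rational positive definite weights $Q$ and $R$, where $R$ is diagonal. The OCP for the current state $x$ is
\begin{equation}\label{eq:OCP}
\begin{aligned}
V:=\min\;&\sum_{k=0}^{N-1}\|x_k-r_k\|_Q^2+\|u_k-d_k\|_{R_k}^2\\
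\text{s.t.}\;\;&x_0=x,\qquad x_N=0,\\
&x_{k+1}=f(x_k,u_k),\quad (x_k,u_k)\in\Xc_k\times\Uc_k\qquad\forall k\in\{0,\dots,N-1\}.
\end{aligned}
\end{equation}
Its difficulty depends on what the user may adjust. We distinguish four nested levels.
\begin{description}
\item[Level 0.] An instance consists of $x$, $N$, the references $r_k$, and polytopes $\Xc_k\subseteq\Xc$. The remaining data take the default values $\Uc_k=\R^m$, $R_k=R$, and $d_k=0$.
\item[Level 1.] An instance also specifies boxes $\Uc_k$ with $0\in\Uc_k$. Infinite bounds are allowed.
\item[Level 2.] An instance also specifies positive definite diagonal weights $R_k$.
\item[Level 3.] An instance also specifies input references $d_k$.
\end{description}
All data are rational, encoded in binary, and listed stage by stage. Polytopes are given by linear inequalities.

\subsection{Tractability and hardness}

A \emph{solver} receives an instance and a rational $\varepsilon\in(0,1)$. It returns rational states in $\Xc$ and rational inputs whose cost is at most $V+\varepsilon$ and which violate no constraint by more than $\varepsilon$, measured as a distance in the maximum norm. For an infeasible instance, it may instead report infeasibility. A level is \emph{tractable} if it has a polynomial-time solver. Since $\varepsilon$ is encoded in binary, this is the usual notion from convex optimization.

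We prove NP-hardness by showing that one call to a solver decides the NP-complete problem \textsc{Partition} \cite{Garey1979}. For positive integers $p_1,\dots,p_M$, it asks whether $\sum_qp_q\sigma_q=0$ holds for some $\sigma\in\{-1,1\}^M$.

We use two standard tools. First, consider a convex function on a rational polytope that can be evaluated to any accuracy in polynomial time. Suppose that bounds of polynomial bit size on its magnitude and its Lipschitz constant are known. Then an $\varepsilon$-minimizer can be computed in polynomial time. This follows by applying the ellipsoid method with a membership oracle \cite[Sect.~4.3]{GLS1988} to the truncated epigraph within its affine hull.

Second, we call a real number \emph{efficient} if it can be approximated within $2^{-\beta}$ in time polynomial in $\beta$ (see \cite{Ko1991}). Efficient numbers form a field that is closed under square roots of positive numbers. Hence, efficient points are dense in the solution set of any linear system with efficient coefficients. If an analytic map can be evaluated in polynomial time, then its derivatives at efficient points are efficient (by finite differences), and so are its nondegenerate zeros (by Newton's method).

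\section{System specification and exact linearization}\label{sec:spec}

Our results apply to the following plants.

\begin{assum}\label{ass:plant}
We have $1\le m<n$ and
\[
f(x,u)=a(x)+G(x)u,\qquad a(0)=0 .
\]
The maps $a$ and $G$ are real-analytic on a neighborhood of $\Xc$. They can be evaluated at rational points within $2^{-\beta}$ in time polynomial in $\beta$ and in the size of the point. The matrix $G(x)$ has rank $m$ for every $x\in\Xc$. Finally, $A:=Da(0)$ and $B:=G(0)$ are rational, $A$ is invertible, and $(A,B)$ is controllable.
\end{assum}

No particular form of the nonlinearity is assumed. Polynomials with rational coefficients, sines, cosines, and exponentials all meet the requirement on evaluation. If $B$ has rank $m$, the rank condition holds for every sufficiently small $\Xc$.

We call the plant \emph{matched} if $f(x,u)-Ax\in\im B$ on $\Xc\times\R^m$. In this case,
\begin{equation}\label{eq:matched}
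f(x,u)=Ax+Bv\qquad\text{with}\qquad v=\alpha(x)+\Gamma(x)u,
\end{equation}
where $\alpha(0)=0$, $D\alpha(0)=0$, $\Gamma(0)=I$, and $\Gamma$ is invertible on $\Xc$. Thus, the feedback
\[
u=\Psi(x,v):=\Gamma(x)^{-1}(v-\alpha(x))
\]
linearizes the plant exactly in its original coordinates. Up to affine terms, the default stage cost becomes
\[
\hat\ell(x,v):=\|x\|_Q^2+\|\Psi(x,v)\|_R^2 .
\]
An important special case of \eqref{eq:matched} is
\begin{equation}\label{eq:special}
f(x,u)=Ax+\sum_{i=1}^m g_i(x)\,b_i\,u_i ,
\end{equation}
where the $b_i$ are the columns of $B$. Here, $g_i(0)=1$, $g_i>0$ on $\Xc$, and $\Psi_i=v_i/g_i$. For $m=1$, this is the structure studied in \cite{Klaedtke2022}. For a direction $y=(\xi,\nu)$ in the $(x,v)$-space, differentiation gives
\begin{align}
D^2\Psi_i[y]&=-\frac{\Psi_i}{g_i}\,D^2g_i[\xi]\qquad\text{whenever }D\Psi_i\,y=0,\label{eq:hess1}\\
D^2(\Psi_i^2)[y]&=\frac{2}{g_i^2}\big(\nu_i-2\Psi_i\,Dg_i\,\xi\big)^2-\frac{\Psi_i^2}{g_i^2}\,D^2(g_i^2)[\xi].\label{eq:hess2}
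\end{align}

Next, we describe the part of $\Xc$ that can be visited repeatedly. Let $\Vc_N$ be the linear space of sequences $(x_k,v_k)_{k=0}^{N-1}$ with
\begin{equation}\label{eq:linear}
x_{k+1}=Ax_k+Bv_k
\end{equation}
and $x_0=x_N=0$. Let $\Lc_N\subset\Vc_N$ be the relatively open convex set of those sequences whose states lie in $\interior\Xc$. Let $\Wc$ be the set of all pairs $(x,v)$ that occur in an element of some $\Lc_N$. We call the projection $\Oc$ of $\Wc$ onto the state space the \emph{operating range}. A matched plant that starts at the origin and is controlled via \eqref{eq:OCP} never leaves the closure $\overline{\Oc}$.

\begin{lem}\label{lem:range}
Let Assumption~\ref{ass:plant} hold. Then, $\Wc$ and $\Oc$ are open convex neighborhoods of the origin. Moreover, let $e=(x_e,v_e)$ be an equilibrium of \eqref{eq:linear} with $x_e\in\interior\Xc$. Then, $e\in\Wc$, and $e$ can be reached from and returned to the origin arbitrarily close to the segment $[0,e]$.
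\end{lem}

\begin{proof}
Elements of $\Lc_N$ can be padded with zeros at both ends. Any two pairs in $\Wc$ thus occur at the same step of two elements of the same $\Lc_N$, which implies convexity. By controllability,
\begin{equation}\label{eq:onto}
\text{the evaluation }\Vc_N\to\R^{n+m}\text{ at step $k$ is onto whenever }n\le k<N-n .
\end{equation}
This implies openness. For the last claim, take a trajectory of \eqref{eq:linear} from $0$ to $x_e$ and divide it by a large integer $q$. Adding it to the equilibria $le/q$ for $l=0,\dots,q-1$ and concatenating the results yields the transfer to $e$. The return is analogous.
\end{proof}

We can now state one condition for each level.
\begin{description}
\item[(C0)] The plant is matched, and $\sum_{k}\hat\ell(x_k,v_k)$ is convex on $\Lc_N$ for every $N$.
\item[(C1)] Condition (C0) holds, the plant has the form \eqref{eq:special}, and every $g_i$ is concave on $\Oc$.
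\item[(C2)] The plant has the form \eqref{eq:special}, and every $g_i^2$ is concave on $\Oc$.
\item[(C3)] The plant is linear, i.e., $f(x,u)=Ax+Bu$.
\end{description}
Each condition implies the preceding one. For (C2), this follows from \eqref{eq:hess2} and from the concavity and monotonicity of the square root.

\section{Convexity versus NP-hardness}\label{sec:main}

Our main result is that these conditions separate the tractable cases from the hard ones.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:plant} hold, let $j\in\{0,1,2,3\}$, and consider \eqref{eq:OCP} at level $j$ with initial states $x\in\overline{\Oc}$.
\begin{enumerate}
\item[(i)] If (C$j$) holds, every instance is a convex program in the variables $(x_k,v_k)$, and level $j$ is tractable.
\item[(ii)] Otherwise, level $j$ is NP-hard, even for feasible instances with $x=0$.
\end{enumerate}
\end{thm}

Near the origin, all four conditions can be read off from the plant.

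\begin{cor}\label{cor:local}
In the setting of Theorem~\ref{thm:main}, level $j$ is tractable for every sufficiently small $\Xc$ if
\begin{description}
\item[$j=0$:] the plant is matched;
\item[$j=1$:] the plant has the form \eqref{eq:special} and every $g_i$ is concave near the origin;
\item[$j=2$:] the plant has the form \eqref{eq:special} and every $g_i^2$ is concave near the origin;
\item[$j=3$:] the plant is linear.
\end{description}
Otherwise, level $j$ is NP-hard however small $\Xc$ is chosen.
\end{cor}

\begin{proof}
For a matched plant, the Hessian of $\hat\ell$ at the origin is $2\,\mathrm{diag}(Q,R)$. Hence, $\hat\ell$ is convex near the origin. Since $B$ has full column rank, $\Wc$ shrinks with $\Xc$, so (C0) holds for small $\Xc$. The claims now follow from Theorem~\ref{thm:main}, since $\Oc$ is a neighborhood of the origin and the structural identities extend from any such neighborhood by analyticity.
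\end{proof}

Part (i) of Theorem~\ref{thm:main} is proved next. Part (ii) is the combination of Propositions~\ref{prop:saddle} and~\ref{prop:hard} below. Assumption~\ref{ass:plant} is in force throughout.

\subsection{Solving the convex cases}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We substitute $u_k=\Psi(x_k,v_k)$. The dynamics \eqref{eq:linear}, the boundary conditions, and the state constraints define a rational polytope $\Zc$. If it is empty, we report infeasibility.

For $0<\vartheta<1$, we have $\vartheta x\in\Oc$. Prepending one fixed trajectory from $0$ to $\vartheta x$ maps $\vartheta\Zc$ affinely into some $\Lc_{N'}$. Letting $\vartheta\to1$, we find that all states occurring in $\Zc$ lie in $\overline{\Oc}$ and that $\sum_k\hat\ell(x_k,v_k)$ is convex on $\Zc$ by (C0). The references $r_k$ only add affine terms.

As in \cite{Klaedtke2022}, bounds $\underline u\le u_i\le\overline u$ with $\underline u\le0\le\overline u$ become
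\begin{equation}\label{eq:bounds}
\underline u\,g_i(x)-v_i\le0\qquad\text{and}\qquad v_i-\overline u\,g_i(x)\le0 ,
\end{equation}
where infinite bounds are omitted. The left-hand sides are convex under (C1). Under (C2), every $\Psi_i^2$ is convex by \eqref{eq:hess2}, so all diagonal weights $R_k$ preserve convexity. Under (C3), the OCP is a convex quadratic program.

It remains to describe a solver. Let $J$ be the cost. For a rational threshold $J_0$, consider the maximum of $J-J_0$ and all left-hand sides of \eqref{eq:bounds}. Since $\Gamma^{-1}$ is bounded on $\Xc$, this convex function meets the requirements of Section~\ref{sec:basics}. We can thus minimize it over $\Zc$ with accuracy $\varepsilon'$. Its minimum is non-positive if $V\le J_0$. Hence, we either certify $V>J_0$ or find a point with $J\le J_0+3\varepsilon'$ that violates \eqref{eq:bounds} by at most $3\varepsilon'$. Bisection over $J_0$, between $-1$ and an upper bound for $J$ on $\Zc$, either proves infeasibility or ends with such a point for some $J_0\le V+\varepsilon'$. We choose $\varepsilon'$ small enough and round the inputs $\Psi(x_k,v_k)$.
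\end{proof}

\subsection{From non-convexity to saddles}

A \emph{loop} of length $L$ is a trajectory $(\bar x_k,\bar u_k)$ of the plant with states in $\interior\Xc$ and $\bar x_0=\bar x_L=0$. We set $A_k:=D_xf(\bar x_k,\bar u_k)$ and $B_k:=G(\bar x_k)$. The loop is \emph{regular} if every $A_k$ is invertible. A \emph{variation} of the loop is a sequence $(\xi_k,\omega_k)$ with
\[
\xi_{k+1}=A_k\xi_k+B_k\omega_k,\qquad \xi_0=\xi_L=0 .
\]
Given cost data $R_k,d_k$ and costates $\lambda_1,\dots,\lambda_L\in\R^n$, we define
\begin{align*}
H_k(x,u)&:=\|x\|_Q^2+\|u-d_k\|_{R_k}^2+\lambda_{k+1}^\top f(x,u),\\
S(\xi,\omega)&:=\frac12\sum_{k}D^2H_k[(\xi_k,\omega_k)].
\end{align*}
Derivatives of $H_k$ are always evaluated at $(\bar x_k,\bar u_k)$.

\begin{defn}\label{def:saddle}
A \emph{saddle of level $j$} consists of a regular loop, rational data $R_k,d_k$ permitted at level $j$, costates, a variation, and a set $\Ic$ of \emph{pinned} inputs $(k,i)$, which is empty if $j=0$. We require $S(\xi,\omega)<0$ and
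\begin{equation}\label{eq:stationary}
\begin{aligned}
\partial H_k/\partial u_i&=0&&\text{for }(k,i)\notin\Ic,\\
\bar u_{k,i}\;\partial H_k/\partial u_i&<0\quad\text{and}\quad\omega_{k,i}=0&&\text{for }(k,i)\in\Ic .
\end{aligned}
\end{equation}
\end{defn}

Pinned inputs will later be held at an active bound.

\begin{prop}\label{prop:saddle}
If there is no saddle of level $j$, then (C$j$) holds.
\end{prop}

\begin{proof}
\emph{Step 1: The plant is matched.} By controllability and the implicit function theorem, every sufficiently small pair $(x,u)$ is the middle step of a loop of length $2n+1$ that stays close to the origin. This loop is regular, and its linearizations over the first and the last $n$ steps are controllable. Hence, every direction $y\in\R^{n+m}$ at the middle step extends to a variation.

Take default cost data. Since the $B_k$ have full column rank, there are costates satisfying \eqref{eq:stationary} with $\Ic=\emptyset$. Adding any $\lambda$ with $G(x)^\top\lambda=0$ to the costate of the middle step preserves \eqref{eq:stationary} and changes $S$ by $\frac12\lambda^\top D^2f[y]$. Since $\lambda$ can be scaled freely and there is no saddle, this term vanishes. Thus, $D^2f[y]\in\im G(x)$ for all $y$ and all small $(x,u)$.

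Consequently, all second derivatives of the immersion $F(x,u):=(x,f(x,u))$ lie in $\im DF$ near the origin. Along each ray from the origin, $DF$ therefore solves a linear equation $\frac{d}{dt}DF=DF\,\Theta(t)$, so $\im DF$ is constant. This gives $F(x,u)\in\im DF(0,0)$, i.e., $f(x,u)-Ax\in\im B$, near the origin. By analyticity, the plant is matched.

\emph{Step 2: Condition (C0).} Via \eqref{eq:matched}, loops of length $L$ correspond to elements of $\Lc_L$. Their variations correspond to elements $(y_k)$ of $\Vc_L$, with $y_k=(\xi_k,\nu_k)$ and $\omega_k=D\Psi\,y_k$. Regular loops are dense in $\Lc_L$, since $\prod_k\det A_k$ is analytic on this convex set and nonzero at the zero loop.

For a regular loop, choose vectors $\mu_k\in\R^m$ such that $\mu_{k,i}\bar u_{k,i}>0$ whenever $\mu_{k,i}\ne0$, and pin exactly these inputs. Choose the costates such that $\nabla_uH_k=-\mu_k$. Then the conditions on $H_k$ in \eqref{eq:stationary} hold. In the coordinates $(x,v)$, the function $H_k+\mu_k^\top u$ differs by a linear term from
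\[
h_k:=\|x\|_Q^2+\|\Psi-d_k\|_{R_k}^2+\mu_k^\top\Psi .
\]
Its gradient with respect to $u$ vanishes on the loop, and the change of coordinates leaves $x$ unchanged. The chain rule thus yields
\begin{equation}\label{eq:Sh}
2S(\xi,\omega)=\sum_kD^2h_k[y_k].
\end{equation}
For default data and $\mu_k=0$, we have $h_k=\hat\ell$. Since there is no saddle, the Hessian of $\sum_k\hat\ell$ on $\Vc_L$ is positive semidefinite at all regular loops. By density, (C0) holds.

\emph{Step 3: Pointwise conditions.} Consider a regular loop and a step $k$ with $n\le k<L-n$. By \eqref{eq:onto}, every direction $y$ at this step extends to a variation. We can add an arbitrarily large positive multiple of one of the following functions to $h_k$:
\begin{itemize}
\item $\sign(\bar u_{k,i})\Psi_i$ if $j\ge1$, by means of $\mu_k$, provided that $\bar u_{k,i}\neq0$ and $D\Psi_i\,y=0$;
\item $\Psi_i^2$ if $j\ge2$, by means of $R_k$;
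\item $\pm\Psi_i$ (up to a constant) if $j=3$, by means of $d_k$.
\end{itemize}
Since \eqref{eq:Sh} cannot become negative, each of these functions has a non-negative second derivative in the direction $y$. The pairs $(x,v)$ covered by this argument are dense in $\Wc$, and $D\Psi_i$ never vanishes. By continuity, we obtain on all of $\Wc$
\begin{align}
\Psi_i\,D^2\Psi_i[y]&\ge0\quad\text{for all $y$ with $D\Psi_i\,y=0$}&&\text{if }j\ge1,\label{eq:p1}\\
D^2(\Psi_i^2)[y]&\ge0\quad\text{for all $y$}&&\text{if }j\ge2,\label{eq:p2}\\
D^2\Psi_i[y]&=0\quad\text{for all $y$}&&\text{if }j=3.\label{eq:p3}
\end{align}

\emph{Step 4: Conditions (C1)--(C3).} Let $j\ge1$. Approaching the hypersurface $\{\Psi_i=0\}$ from both sides in \eqref{eq:p1} shows that $D^2\Psi_i$ vanishes on its tangent spaces. Its second fundamental form is therefore zero. Near the origin, it thus coincides with its tangent hyperplane $\{v_i=0\}$. In other words, $u_i=0$ implies $v_i=0$ in \eqref{eq:matched} for all small $(x,u)$. By analyticity, $\alpha=0$ and $\Gamma$ is diagonal, which is \eqref{eq:special}.

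Now fix $x\in\Oc$ and $\xi\in\R^n$. Since $\Wc$ is open, there is $v$ with $(x,v)\in\Wc$ and $v_i\ne0$. Choosing $\nu_i$ such that $D\Psi_i\,y=0$, we obtain $D^2g_i[\xi]\le0$ from \eqref{eq:hess1} and \eqref{eq:p1}. This proves (C1). If $j\ge2$, we choose $\nu_i$ such that the first term in \eqref{eq:hess2} vanishes, and \eqref{eq:p2} yields (C2). If $j=3$, then \eqref{eq:p3} and analyticity give $\Psi(x,v)=v$, which is (C3).
\end{proof}

\subsection{From saddles to NP-hardness}

We will place copies of a saddle one after another and let neighboring copies overlap in two steps. The amplitude of each copy must be determined by state constraints alone, and neighboring copies must interact through the cost. The following lemma provides both properties. A \emph{rest step} is a step with $\bar x_k=0$, $\bar u_k=0$, $\lambda_{k+1}=0$, default cost data, and no pinned input. Adding rest steps at either end of a saddle gives another saddle.

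\begin{lem}\label{lem:normal}
If a saddle of level $j$ exists, then there is one with the following properties. Its loop, costates, and variation are efficient, and its pinned inputs are rational. Its first and last $n+2$ steps are rest steps. Moreover,
\begin{equation}\label{eq:visible}
\xi_l\notin\im B_{l-1}\qquad\text{for all }l\in\{2,\dots,L-1\},
\end{equation}
and $\gamma>2|\theta|>0$, where
\[
\gamma:=-S(\xi,\omega),\qquad
\theta:=\xi_{L-1}^\top Q\xi_1+\omega_{L-2}^\top R\omega_0+\omega_{L-1}^\top R\omega_1 .
\]
\end{lem}

\begin{proof}
We first append $n$ rest steps. By controllability, we can select $n$ scalar inputs in these steps with respect to which the final state has an invertible Jacobian. We replace all other inputs by nearby rational numbers and recompute the selected ones from the condition that the final state is zero. This gives efficient regular loops arbitrarily close to the original one. The linear equations that Definition~\ref{def:saddle} imposes on the costates have full row rank, since the $B_k$ have full column rank. The equations for the variation have full row rank by controllability over the appended steps. Both systems hence have efficient solutions close to the original ones, and all strict inequalities persist.

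We now add $n+2$ rest steps at both ends. The padded variation has $\gamma>0$ and $\theta=0$, so $\gamma>2|\theta|$ holds near it. Consider the linear space of all variations that vanish at the pinned inputs. Each condition in \eqref{eq:visible}, as well as $\theta\ne0$, fails on an algebraic subset of this space. Efficient points are dense in the space. It therefore suffices to satisfy each of these conditions separately.

Since $m<n$ and $(A,B)$ is controllable, $\im B$ is invariant under neither $A$ nor $A^{-1}$. Choose $b,b'\in\im B$ with $Ab\notin\im B$ and $A^{-1}b'\notin\im B$. In the following constructions, all inputs not mentioned are zero. Propagation backwards in time is possible because the loop is regular.
\begin{itemize}
\item For $n\le l\le L-n$, prescribe any $\xi_l\notin\im B_{l-1}$ and propagate it to the times $n$ and $L-n$. Connect it to zero using the first and last $n$ steps.
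\item For $2\le l<n$, use $\omega_{l-2}$ to create $\xi_{l-1}=b$, so that $\xi_l=Ab$. Return to zero using the last $n$ steps.
\item For $L-n<l\le L-1$, prescribe $\xi_l=A^{-1}b'$ and cancel it with $\omega_l$. Propagate it backwards and connect it to zero using the first $n$ steps.
\end{itemize}
Finally, we construct a variation with $\theta\ne0$. Let $\omega_0$ be the first unit vector $e_1$ and return to zero within the next $n$ steps. Use the $n$ steps before time $L-2$ to reach $\xi_{L-2}=-A^{-1}Be_1$, and set $\omega_{L-2}=e_1$ and $\omega_{L-1}=0$. Then $\xi_{L-1}=0$ and $\theta=e_1^\top Re_1>0$.
\end{proof}

\begin{prop}\label{prop:hard}
If a saddle of level $j$ exists, then level $j$ is NP-hard, even for feasible instances with $x=0$.
\end{prop}

\begin{proof}
We fix a saddle as in Lemma~\ref{lem:normal}. The constants in $O(\cdot)$ and the constant $C$ below depend only on this saddle and on the fixed data. Let $p_1,\dots,p_M$ with $M\ge2$ be an instance of \textsc{Partition}, and let $p:=\sum_qp_q$.

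\emph{Step 1: A chain of variations.} Set
\[
T:=L-2,\qquad K:=(M-1)T+2,\qquad N:=K+n .
\]
We repeat the first $T$ steps of the loop $M-1$ times, together with their cost data, costates, and pinned inputs, and we append $n+2$ rest steps. This gives a loop of length $N$. From now on, $\bar x_k$, $\bar u_k$, $A_k$, $B_k$, $\lambda_k$, and $H_k$ refer to this long loop, with $\lambda_0:=0$. Note that $\lambda_N=0$. The symbols $\xi_l$ and $\omega_l$ still refer to the original variation, extended by zero.

For $s=(s_0,\dots,s_M)$ with $s_0=s_M=0$, define
\[
\big(z_k(s),w_k(s)\big):=\sum_{q=1}^{M-1}s_q\,\big(\xi_{k-(q-1)T},\,\omega_{k-(q-1)T}\big).
\]
Only neighboring copies overlap, and they do so in two rest steps. Hence, $(z(s),w(s))$ is a variation of the long loop that vanishes at the pinned inputs, and
\[
\Phi(s):=\frac12\sum_kD^2H_k\big[(z_k(s),w_k(s))\big]=-\gamma\sum_qs_q^2+2\theta\sum_qs_{q-1}s_q .
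\]
Since $\gamma>2|\theta|>0$, there are efficient numbers $c>0$ and $\zeta$ with $0<|\zeta|<1$ such that $c(1+\zeta^2)=\gamma$ and $c\zeta=\theta$. Therefore,
\begin{equation}\label{eq:factor}
\Phi(s)=-c\sum_{q=1}^M(s_q-\zeta s_{q-1})^2 .
\end{equation}

We define
\[
\tau_q:=|\zeta|^qp_q/p,\qquad \tau:=|\zeta|^M/p\le\tau_q,\qquad E:=c\sum_q\tau_q^2,\qquad \kappa:=c\tau^2/p,
\]
and we call $s$ \emph{admissible} if $|s_q-\zeta s_{q-1}|\le\tau_q$ for all $q$. Writing $s_q-\zeta s_{q-1}=\zeta^qp_q\sigma_q/p$ gives
\[
s_q=\frac{\zeta^q}{p}\sum_{l\le q}p_l\sigma_l .
\]
Thus, admissible vectors correspond exactly to the $\sigma\in[-1,1]^M$ with $\sum_qp_q\sigma_q=0$. They satisfy $|s_q|\le1$ and, by \eqref{eq:factor},
\[
\Phi(s)=-E+c\sum_q\tau_q^2(1-\sigma_q^2).
\]
If a partition exists, the value $-E$ is attained. Otherwise, rounding $\sigma$ to $\{-1,1\}^M$ turns $\sum_qp_q\sigma_q$ into a nonzero integer. Then $\sum_qp_q(1-|\sigma_q|)\ge1$, so $1-|\sigma_q|\ge1/p$ for some $q$. Hence,
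\begin{equation}\label{eq:gap}
\Phi(s)\ge-E+\kappa\qquad\text{for all admissible $s$ if no partition exists.}
\end{equation}

\emph{Step 2: The instance.} At the overlap times $k=(q-1)T+1$ with $1\le q\le M$, let
\[
\Pc_k:=\big\{\,t\,\xi_{L-1}+t'\,\xi_1\;\big|\;|t|\le1,\ |t'-\zeta t|\le\tau_q\big\}.
\]
At the times $k=(q-1)T+l$ with $1\le q\le M-1$ and $2\le l\le T$, let $\Pc_k:=\{t\,\xi_l\mid|t|\le1\}$. For $k=0$ and $k\ge K$, let $\Pc_k:=\{0\}$. Then $z_k(s)\in\Pc_k$ for every admissible $s$.

For a sufficiently large constant $C$, choose a power of two $\eta$ of polynomial bit size with
\begin{equation}\label{eq:eta}
\eta\le C^{-N}\qquad\text{and}\qquad CN\eta/\tau\le\kappa .
\end{equation}
Set $\Delta:=\eta^2$ and $\varepsilon:=\Delta^3$. With $\Bc:=[-1,1]^n$, choose rational polytopes satisfying
\begin{equation}\label{eq:tube}
\bar x_k+\Delta(\Pc_k+\eta\Bc)\;\subseteq\;\Xc_k\;\subseteq\;\bar x_k+\Delta(\Pc_k+3\eta\Bc).
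\end{equation}
To obtain them, we round the at most four vertices of $\bar x_k+\Delta\Pc_k$ within $\Delta\eta$, take the convex hull, and add $2\Delta\eta\Bc$. These polytopes lie in $\Xc$, since $\bar x_k\in\interior\Xc$.

For each pinned input, we impose $u_{k,i}\le\bar u_{k,i}$ if $\bar u_{k,i}>0$ and $u_{k,i}\ge\bar u_{k,i}$ if $\bar u_{k,i}<0$. All other inputs are free, so $0\in\Uc_k$. The data $R_k$ and $d_k$ are those of the long loop. Finally, let $x:=0$, and let $r_k$ be a rational vector within $\Delta^3$ of
\[
r_k^\ast:=\bar x_k+\tfrac12Q^{-1}\big(A_k^\top\lambda_{k+1}-\lambda_k\big).
\]
This instance has level $j$, and the long loop is feasible for it. It can be constructed in polynomial time because $n$ is fixed and the saddle is efficient.

\emph{Step 3: Expansion of the cost.} Consider any sequence $(x_k,u_k)$ that violates no constraint by more than $\varepsilon$. Let $J$ be its cost, and set
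\[
\hat z_k:=(x_k-\bar x_k)/\Delta,\qquad\hat w_k:=(u_k-\bar u_k)/\Delta .
\]
By \eqref{eq:tube}, $\hat z_k=O(1)$. Since $G(x_k)u_k=x_{k+1}-a(x_k)+O(\varepsilon)$ and $G(\bar x_k)$ has full column rank, we also have $\hat w_k=O(1)$. Thus,
\begin{equation}\label{eq:approxlin}
\hat z_{k+1}=A_k\hat z_k+B_k\hat w_k+O(\Delta).
\end{equation}

We replace $r_k$ by $r_k^\ast$ and add $\lambda_{k+1}^\top f(x_k,u_k)-\lambda_k^\top x_k$ to the $k$-th stage cost. Since the added terms telescope up to the residuals of the dynamics, this changes $J$ by $O(N\Delta^3)$. The new stage cost differs from $H_k$ by an affine function of $x$. Its gradient with respect to $x$ vanishes on the loop by the choice of $r_k^\ast$. Taylor's formula and \eqref{eq:stationary} give
\begin{equation}\label{eq:expand}
J=\bar J+\Lambda+\frac{\Delta^2}{2}\sum_kD^2H_k\big[(\hat z_k,\hat w_k)\big]+O(N\Delta^3).
\end{equation}
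Here, $\bar J$ is the cost of the long loop for the references $r_k^\ast$, and
\[
\Lambda:=\sum_{(k,i)\text{ pinned}}\frac{\partial H_k}{\partial u_i}\,(u_{k,i}-\bar u_{k,i}).
\]
The signs in \eqref{eq:stationary} and the input bounds imply $\Lambda\ge-O(N\Delta^3)$.

\emph{Step 4: A partition exists.} Take an admissible $s$ with $\Phi(s)=-E$, and apply $u_k:=\bar u_k+\Delta w_k(s)$ for $k<K$. The errors $e_k:=x_k-\bar x_k-\Delta z_k(s)$ satisfy $e_0=0$ and
\[
\|e_{k+1}\|=O(\|e_k\|+\Delta^2)
\]
as long as $\|e_k\|\le\Delta$. By the implicit function theorem, the last $n$ steps can steer $x_K=e_K$ exactly to the origin, with states and inputs of size $O(\|e_K\|)$. By induction and \eqref{eq:eta}, all these errors are at most $C^N\Delta^2\le\Delta\eta$. The trajectory is therefore feasible by \eqref{eq:tube}, and it has $\Lambda=0$. From \eqref{eq:expand}, we obtain
\begin{equation}\label{eq:yes}
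V+\varepsilon\le\bar J+\Delta^2\big(-E+O(N\eta)\big).
\end{equation}

\emph{Step 5: No partition exists.} Consider a sequence as in Step 3. By \eqref{eq:tube} and the terminal constraint, there are points $\pi_k\in\Pc_k$ with $\hat z_k=\pi_k+O(\eta)$. By \eqref{eq:approxlin},
\begin{equation}\label{eq:mod}
\pi_{k+1}-A_k\pi_k\text{ lies within }O(\eta)\text{ of }\im B_k .
\end{equation}
Every step $k<K$ can be written as $k=(q-1)T+l$ with $0\le q\le M$ and $1\le l\le T$. Let $t$ be the coefficient of $\xi_l$ in $\pi_k$, and let $t^+$ be the coefficient of $\xi_{l+1}$ in $\pi_{k+1}$. We regard both as coefficients of copy $q$. A coefficient is zero if the corresponding set is $\{0\}$.

The only other possible terms are a multiple of $\xi_{L-1}$ in $\pi_k$ (if $l=1$) and a multiple of $\xi_1$ in $\pi_{k+1}$ (if $l=T$). Both cases are rest steps. These terms do not affect \eqref{eq:mod}, since $A\xi_{L-1}\in\im B$ and $\xi_1\in\im B$. Moreover, $A_k\xi_l-\xi_{l+1}\in\im B_k$. Hence, $(t^+-t)\xi_{l+1}$ lies within $O(\eta)$ of $\im B_k$, and \eqref{eq:visible} gives $t^+=t+O(\eta)$.

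Each copy spans at most $T$ such steps. All coefficients of copy $q$ thus agree with a single number $s_q\in[-1,1]$ up to $O(\eta)$. Since $\Pc_0=\Pc_K=\{0\}$, we can take $s_0=s_M=0$. We conclude that
\[
\hat z_k=z_k(s)+O(\eta),\qquad \hat w_k=w_k(s)+O(\eta),\qquad |s_q-\zeta s_{q-1}|\le\tau_q+O(\eta),
\]
where the second relation follows from the first, from \eqref{eq:approxlin}, and from the full column rank of $B_k$. Dividing $s$ by $1+O(\eta/\tau)$ makes it admissible and changes $\Phi(s)$ by $O(N\eta/\tau)$. Now \eqref{eq:gap} and \eqref{eq:expand} yield
\begin{equation}\label{eq:no}
J\ge\bar J+\Delta^2\big(-E+\kappa-O(N\eta/\tau)\big).
\end{equation}

By \eqref{eq:eta}, the $O(\cdot)$ terms in \eqref{eq:yes} and \eqref{eq:no} are smaller than $\kappa/4$. We compute $\bar J+\Delta^2(-E+\kappa/2)$ within $\Delta^2\kappa/8$, which takes polynomial time. The cost of the sequence returned by a solver lies below this number if and only if a partition exists.
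\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Scope of the hardness result}

\begin{remark}\label{rem:fixedU}
The references and weights of the hard instances are bounded by constants. Apart from the horizon and the precision, the numbers $p_q$ enter only through the polytopes $\Xc_k$. All feasible inputs lie within $O(\Delta)$ of those of the loop. Hardness therefore persists under any additional fixed input constraint whose interior contains the inputs of the saddle. For a plant that is not matched, Step 1 of Proposition~\ref{prop:saddle} provides saddles arbitrarily close to the origin, so this covers every input constraint with the origin in its interior.
\end{remark}

\begin{remark}
The reduction uses exponentially thin polytopes and an exponentially small $\varepsilon$, so it proves NP-hardness in the weak sense. For a fixed plant, strong NP-hardness is impossible unless P\,$=$\,NP. Indeed, rounding an optimal trajectory to a grid changes each residual and each stage cost in proportion to the mesh size. Dynamic programming on such a grid is hence a solver whose running time is polynomial in the instance size, the magnitude of the data, and $1/\varepsilon$. Theorem~\ref{thm:main} determines when the dependence on the accuracy can be reduced to $\log(1/\varepsilon)$.
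\end{remark}

\begin{remark}
The setting of \cite{Klaedtke2022} allows $g$ to vanish, which Assumption~\ref{ass:plant} excludes. However, the construction of a saddle via \eqref{eq:Sh} and the subsequent reduction use the rank of $G$ only along the loop. Suppose that a plant of the form \eqref{eq:special} satisfies Assumption~\ref{ass:plant}, except that $G$ loses rank away from the origin and some $g_i$ has a zero in $\Oc$. Then $g_i^2$ is not concave on the open set $\Oc$. By analyticity, loops that avoid the zeros of all gains are dense in $\Lc_L$. Level 2 is therefore NP-hard for these plants as well.
\end{remark}

\section{Examples}\label{sec:examples}

The first two examples use plants $Ax+g(x)bu$ with the parameters
\[
A=\begin{pmatrix}1&0.1\\0.1&1\end{pmatrix},\qquad b=\begin{pmatrix}0.01\\0.05\end{pmatrix},\qquad Q=0.05\,I
\]
from \cite{Klaedtke2022}. In this section, subscripts denote components of the state. The equilibria are given by $x=(t,\,t/5)^\top$ and $g(x)u=-2t$ with $t\in\R$.

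\begin{exmp}
Let $g(x)=1+0.4x_1$, $\Xc=[-2,2]^2$, and $R=1$, and impose the fixed bounds $|u|\le2$. Since $g$ is affine and positive on $\Xc$, a quadratic penalty on $v=g(x)u$ leads to a single convex quadratic program \cite{Darup2021,Klaedtke2022}.

With the penalty on the true input, the stage cost along the equilibria is
\[
0.052\,t^2+\frac{4t^2}{(1+0.4t)^2}.
\]
Its second derivative is $0.104+8(1-0.8t)/(1+0.4t)^4$, which is below $-0.14$ at $t=3/2$. By Lemma~\ref{lem:range}, there are loops that move to this equilibrium, stay there arbitrarily long, and return. We use such a loop, viewed as an element of $\Vc_L$, as its own variation. Each step at the equilibrium contributes the same negative amount to \eqref{eq:Sh}, whereas the two transfers contribute a constant. Hence, (C0) fails, and a nearby regular loop yields a saddle of level 0.

The equilibrium inputs for $0\le t\le3/2$ lie in $[-15/8,0]$, so Remark~\ref{rem:fixedU} applies to the bounds $|u|\le2$. Replacing $v^2$ by $u^2$ thus turns a convex quadratic program into an NP-hard problem, with fixed weights and fixed input bounds.
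\end{exmp}

\begin{exmp}
Consider the gain $g(x)=4\cos\big(\tfrac{3\pi}{8}(x_1-x_2)\big)$ from \cite{Klaedtke2022} on
\[
\Xc=\big\{x\in[-2,2]^2\;\big|\;|x_1-x_2|\le\varrho\big\}
\]
with a rational $\varrho\in(0,4/3)$. Here, $B=4b$. The gain is positive and concave on $\Xc$, so the formulation of \cite{Klaedtke2022} is convex for every such $\varrho$. In contrast,
\[
g(x)^2=8+8\cos\big(\tfrac{3\pi}{4}(x_1-x_2)\big)
\]
has a negative semidefinite Hessian at $x\in\Xc$ exactly if $|x_1-x_2|\le2/3$. For $\varrho\le2/3$, level 2 is tractable. The true input can then be penalized with arbitrary positive weights. For $\varrho>2/3$, Lemma~\ref{lem:range} shows that $\Oc$ contains equilibria with $x_1-x_2>2/3$, and level 2 is NP-hard.
\end{exmp}

\begin{exmp}
For a rational step size $h>0$, consider the discretized pendulum and a polynomial plant,
\[
f(x,u)=\begin{pmatrix}x_1+hx_2\\x_2+h(u-\sin x_1)\end{pmatrix}
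\qquad\text{and}\qquad
f(x,u)=\begin{pmatrix}x_1+h(x_2+x_1^2)\\x_2+hu\end{pmatrix}.
\]
Both satisfy Assumption~\ref{ass:plant}. The pendulum is matched, so level 0 is tractable near the origin. Its drift is nonlinear, so level 1 is NP-hard for every $\Xc$. The second plant is exactly linearizable in the coordinates $x_1$ and $x_1+h(x_2+x_1^2)$, but it is not matched. Level 0 is therefore NP-hard for every $\Xc$. The loss of convexity under linearizing transformations, noted in \cite{Mayne2000}, reflects an intrinsic difficulty for this plant.
\end{exmp}

\section{Summary and Outlook}\label{sec:summary}

We classified the NMPC problem \eqref{eq:OCP}, with stage-dependent state constraints and initial states in the closed operating range, for all plants satisfying Assumption~\ref{ass:plant}. At each of four levels of problem data, it is either a convex program after exact linearization or weakly NP-hard. Unless P\,$=$\,NP, the structure used in \cite{Klaedtke2022} is therefore necessary near the origin once input bounds are adjustable. With adjustable diagonal input weights, tractability holds exactly when the plant has this structure and the squared gains are concave on the operating range.

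Our reduction needs stage-dependent state constraints, and further tractable plants may exist if only the references vary. We have not classified fully actuated plants or plants whose input matrix loses rank. In addition, (C0) involves all horizons. A finite test for it on a prescribed polytope would make levels 0 and 1 as explicit as levels 2 and 3.

\end{document}
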